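\documentclass[12pt]{article}
\usepackage{amsfonts,amsthm,amsmath,indentfirst,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}[lemma]{Definition}
\newtheorem{Theorem}[lemma]{Theorem}
\newtheorem{remark}[lemma]{Remark}
\newcommand{\F}{\mathbb F}

\begin{document}
\title{The Optimal Approximation Exponent for the Minimum Partial Multi-Cover Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the approximability of the {\em minimum partial multi-cover} problem (PMC) in terms of the number $n$ of elements. In PMC, an element $e$ yields its profit only when it lies in at least $r_e$ chosen sets, and a prescribed fraction of the total profit must be collected at minimum cost. Good bicriteria algorithms are known. When the covering constraint has to be met exactly, the best previous ratio in terms of $n$ was $\tilde O(\sqrt n)$.

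We prove that for requirements at most $r$, where $r\geq 2$, the optimal exponent is
$$\alpha_r=\frac{r-1}{3r-2}.$$
First, we give a deterministic polynomial-time $O(n^{\alpha_r}\log^3 n)$-approximation algorithm for arbitrary costs and profits. Second, we show that for any fixed $r$ and $\varepsilon>0$, a polynomial-time $n^{\alpha_r-\varepsilon}$-approximation would decide 3SAT with $N$ clauses in randomized time $2^{O(\sqrt N\log N)}$. This holds even with unit costs, unit profits and any fixed covering ratio in $(0,1)$. Under this worst-case assumption on 3SAT, the exponent is therefore exactly $1/4$ for requirement two and exactly $1/3$ for unrestricted requirements.
\end{abstract}

\section{Introduction}\label{sec1}

Two classical variants of Set Cover have logarithmic approximations. In {\em partial set cover}, some of the elements may be left uncovered. In {\em multi-cover}, every element $e$ has to be covered $r_e$ times. The {\em minimum partial multi-cover} problem (PMC) combines the two features: one chooses which elements to serve, and a served element must receive its whole requirement. An element covered $r_e-1$ times is worth nothing, so the profit of a sub-collection is not submodular and the usual analyses break down.

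Shi, Zhang and Du \cite{SZD} observed how much harder the combination is, already for linear costs. They responded with a bicriteria algorithm, which may fall slightly short of the required profit. In this paper we ask for the best ratio when no shortfall is allowed, and how it depends on the covering requirements. We answer both questions up to a factor $n^{\varepsilon}$.

\subsection{Related Work}

Let $n$ be the number of elements, $\Delta$ the largest size of a set, $f$ the largest number of sets sharing an element, $r_{\max}=\max_e r_e$, and $H_n$ the $n$-th harmonic number. Greedy algorithms have ratio $H_n$ for partial set cover \cite{Slavik} and for multi-cover \cite{RV}.

For PMC, Ran {\it et al.} \cite{RSZ} obtained ratio $\Delta$. The algorithm of \cite{SZD} allows a monotone submodular cost and assumes that $r_{\max}$ is constant. It loses an $\varepsilon$-fraction of the total profit and has ratio $O(\max_e\binom f{r_e}/\varepsilon)$. For linear costs, Shi {\it et al.} \cite{SRZ} gave a bicriteria ratio $O(r_{\max}\log^2n/\varepsilon)$, and they asked for algorithms which do not violate the constraint. Ran, Zhang, Tang and Du \cite{RZTD} gave such an algorithm for unit profits, with ratio $O(\log n\log\Delta\log k+\sqrt n\log n)$ when $k$ elements are to be fully covered. This is the best ratio in terms of $n$ that we are aware of.

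If every element lies in exactly $r_e$ sets, PMC becomes {\em minimum $k$-union}. For this case Chlamt\'a\v{c}, Dinitz and Makarychev \cite{CDM} achieved $O(n^{1/4+\varepsilon})$. They showed that the exponent $1/4$ is optimal under an average-case conjecture on dense versus random hypergraphs. The published worst-case lower bound for PMC is subpolynomial (see \cite{SRZ}), and is inherited from Manurangsi's bound for densest $k$-subgraph \cite{Man}. For submodular costs, on the other hand, a nearly linear oracle lower bound holds even for full single cover \cite{IN}. For this reason we study linear costs.

\subsection{Our Contribution}

Put $\alpha_r=(r-1)/(3r-2)$. Then $\alpha_2=1/4$, $\alpha_3=2/7$, $\alpha_4=3/10$, and $\alpha_r$ increases to $1/3$. Our two results are the following.
\begin{itemize}
\item PMC with $r_{\max}\leq r$ has a deterministic polynomial-time $O(n^{\alpha_r}\log^3n)$-approximation (Theorem \ref{thm:alg}). Here $r\geq2$ need not be a constant, so every instance can be approximated within $O(n^{1/3}\log^3n)$.
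\item For every fixed $r\geq2$ and $\varepsilon>0$, there is no polynomial-time $n^{\alpha_r-\varepsilon}$-approximation, unless 3SAT with $N$ clauses can be decided in randomized time $2^{O(\sqrt N\log N)}$ (Theorem \ref{thm:hard}).
\end{itemize}
In particular, under this assumption PMC is polynomially harder to approximate than minimum $k$-union as soon as $r\geq3$. Both bounds are stated in terms of $n$, and running time is measured in the input size. The hard instances have superpolynomially many sets compared with $n$; see Remark \ref{rem:size}.

The algorithm repeatedly takes one of three steps. It completes a cheap element, or it buys a set which brings many elements closer to completion. If neither is possible, we show that some set of an optimal solution defines a weighting of the elements which has small total mass but is large on the elements served by that solution. A linear program then finds a good sub-collection. This program and its rounding follow the density algorithms of \cite{SRZ,RZTD}, and looking inside one set of the optimum is an idea used in \cite{CDM}. The second step and the weighting are what make these tools work when an element may be completed in many different ways.

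The lower bound encodes an assignment by bivariate polynomials. A set records their values and derivatives along one line of the plane. We prove a rigidity statement: if a family of such sets overlaps much more than a trivial amount, then many of them come from common global polynomials. A random merging of elements then brings $n$ down to the value at which the algorithm is tight.

Several ingredients of the lower bound have precedents. Comparing lines at points is the line-point low-degree test; see \cite{HKSS} for a recent analysis by interpolation. Interpolating a differential equation of least degree and solving for the top derivative is the method of Kopparty \cite{Kop} and of Kalev and Ta-Shma \cite{KT}. Lemma \ref{lem:ode} and Lemma \ref{lem:parallel} adapt their univariate argument, which has also been used in a hardness reduction for lattices \cite{SVP}. Deriving a surface from many incidences of curves is in the spirit of Guth and Katz \cite{GK}. Reductions of size $2^{\tilde O(\sqrt N)}$ appear in \cite{AIM}, and the use of quotients by a vanishing polynomial is standard \cite{BS}. The main new step is the two-directional statement, Lemma \ref{lem:rigid}.

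Section \ref{sec2} contains definitions and the complexity assumption. The algorithm is given in Section \ref{sec3} and the lower bound in Section \ref{sec4}. Section \ref{sec5} lists the remaining questions.

\section{Preliminaries}\label{sec2}

For a function $z$ on a finite set and a subset $Y$, we write $z(Y)=\sum_{e\in Y}z_e$.

\begin{definition}[Partial Multi-Cover (PMC)]
{\rm An instance consists of a set $E$ of $n\geq2$ elements, a collection $\mathcal S\subseteq2^E$ of $m$ sets with costs $c_S\geq0$, positive integer requirements $r_e$, profits $p_e>0$, and a covering ratio $q\in(0,1]$. A sub-collection $\mathcal F$ {\em fully covers} $e$ if at least $r_e$ of its sets contain $e$. Let $\mathcal C(\mathcal F)$ be the set of fully covered elements and let $P=p(E)$. We call $\mathcal F$ feasible if $p(\mathcal C(\mathcal F))\geq qP$. The goal is a feasible sub-collection of minimum cost, and this cost is denoted by $opt$.}
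\end{definition}

\begin{Theorem}[\cite{RV}; see also {\cite[Section 13.2]{Vaz}}]\label{thm:greedy}
Let $Y\subseteq E$, and let $x\in[0,1]^{\mathcal S}$ satisfy $\sum_{S\ni e}x_S\geq r_e$ for all $e\in Y$. The greedy algorithm finds in polynomial time a sub-collection which fully covers $Y$, uses each set at most once, and costs at most $H_n\sum_Sc_Sx_S$.
\end{Theorem}

Given $\mathcal F$, the {\em residual requirement} of $e$ is $r_e(\mathcal F)=\max\{0,r_e-|\{S\in\mathcal F\colon e\in S\}|\}$. The {\em completion cost} $\kappa_e(\mathcal F)$ is the total cost of the $r_e(\mathcal F)$ cheapest sets of $\mathcal S\setminus\mathcal F$ containing $e$. It is $\infty$ if there are not enough such sets, and it does not increase when $\mathcal F$ grows. For $0<\kappa_e(\mathcal F)<\infty$ and $S\notin\mathcal F$, let
$$a_{e,S}=\frac{\kappa_e(\mathcal F)-\kappa_e(\mathcal F\cup\{S\})}{\kappa_e(\mathcal F)}.$$

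\begin{lemma}\label{lem:kappa}
We have $0\leq a_{e,S}\leq c_S/\kappa_e(\mathcal F)$. If $\mathcal R\subseteq\mathcal S\setminus\mathcal F$ and $\mathcal F\cup\mathcal R$ fully covers $e$, then $\sum_{S\in\mathcal R}a_{e,S}\geq1$.
\end{lemma}
\begin{proof}
Let $k=r_e(\mathcal F)$, and let $c_1\leq\dots\leq c_k$ be the costs of the $k$ cheapest sets outside $\mathcal F$ containing $e$. Adding $S$ lowers the completion cost by $\min\{c_S,c_k\}$ if $e\in S$, and by $0$ otherwise. This gives the first claim. The collection $\mathcal R$ has at least $k$ sets containing $e$, and for $i\leq k$ the $i$-th cheapest of them costs at least $c_i$. So their reductions add up to at least $c_1+\dots+c_k=\kappa_e(\mathcal F)$.
\end{proof}

The algorithm needs no assumption. The lower bound uses the following one.

\medskip
{\bf (Assumption 1)} No bounded-error randomized algorithm decides 3SAT on formulas with $N$ clauses in time $2^{O(\sqrt N\log N)}$.
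\medskip

This is implied by the randomized form of the Satisfiability Hypothesis of Stearns and Hunt \cite{SH}, which excludes time $2^{O(N^{1-\delta})}$ for every $\delta>0$. The recently announced refutations of the Exponential Time Hypothesis give running times with exponent $N^{1-o(1)}$, and they affect neither statement; see \cite{MIT}.

\section{Approximation Algorithm for PMC}\label{sec3}

In this section $r=\max\{2,r_{\max}\}$, and
$$g=\lceil n^{\alpha_r}\rceil,\qquad\beta=2H_n\ln(2n).$$
Since $1/\alpha_r=2+r/(r-1)$, we have
\begin{equation}\label{eq:g}
(n/g^2)^{r-1}\leq g^r.
\end{equation}

\subsection{Linear Program and Trimming}

Fix a budget $B>0$, a sub-collection $\mathcal F$, a set $U$ of elements not fully covered by $\mathcal F$, and weights $z\in[0,1]^U$. Consider the following program, in which $e$ ranges over $U$ and $S$ over $\mathcal S\setminus\mathcal F$.
\begin{align}\label{eq:lp}
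\max\ & \sum_ez_ey_e\nonumber\\
s.t.\ & \sum_Sc_Sx_S\leq B,\nonumber\\
& \sum_{S\ni e}x_{e,S}\geq r_e(\mathcal F)\,y_e\quad\mbox{for all}\ e,\\
& 0\leq x_{e,S}\leq x_S,\quad x_{e,S}\leq y_e\quad\mbox{for all}\ e\in S,\nonumber\\
& x_S\geq0,\quad 0\leq y_e\leq1.\nonumber
\end{align}
If a subset $T\subseteq U$ can be completed at cost at most $B$, then the optimal value is at least $z(T)$.

\begin{lemma}\label{lem:lp}
If \eqref{eq:lp} has optimal value at least $1$, then one can find in polynomial time a nonempty $Y\subseteq U$ and $\mathcal R\subseteq\mathcal S\setminus\mathcal F$ such that $\mathcal F\cup\mathcal R$ fully covers $Y$ and $c(\mathcal R)\leq\beta B\,z(Y)$.
\end{lemma}
\begin{proof}
Take an optimal solution and put $Y_t=\{e\colon y_e\geq t\}$. Let $\mu$ be the maximum of $t\,z(Y_t)$ over $0<t\leq1$. It is attained at one of the values $y_e$. Using $z(Y_t)\leq n$ for $t<1/(2n)$ and $z(Y_t)\leq\mu/t$ otherwise,
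$$1\leq\sum_ez_ey_e=\int_0^1z(Y_t)\,dt\leq\frac12+\mu\ln(2n).$$
So a maximizing $t$ satisfies $1/t\leq2\ln(2n)\,z(Y_t)$. Let $Y=Y_t$ and $x'_S=\min\{1,x_S/t\}$. For $e\in Y$ and $S\ni e$ we have $x'_S\geq x_{e,S}/y_e$. Hence $x'$ meets the residual requirements of $Y$ fractionally, at cost at most $B/t$. Apply Theorem \ref{thm:greedy} to these residual requirements.
\end{proof}

The set $Y$ may carry far more profit than is needed. The next lemma removes the excess. It is the place where the bound on the requirements enters.

\begin{lemma}\label{lem:trim}
Suppose $\mathcal F\cup\mathcal R$ fully covers $Y$, every set of $\mathcal R$ costs at most $B$, and $\pi\in[0,1]^Y$ satisfies $\pi(Y)>1$. One can find in polynomial time $\mathcal R'\subseteq\mathcal R$ such that $\pi(Y\cap\mathcal C(\mathcal F\cup\mathcal R'))\geq1$ and
$$c(\mathcal R')\leq6\,c(\mathcal R)\,\pi(Y)^{-1/r}+B\ln n.$$
\end{lemma}
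\begin{proof}
If $\pi(Y)\leq3^r$, take $\mathcal R'=\mathcal R$. Otherwise $r\leq\ln n$, because $\pi(Y)\leq n$. Let $t=\lfloor r\pi(Y)^{1/r}/3\rfloor$. Then $t\geq r$, $t\geq r\pi(Y)^{1/r}/6$, and $\binom tr\leq(3t/r)^r\leq\pi(Y)\leq n$.

Distribute the sets of $\mathcal R$ into $t$ groups, always adding the next set to a cheapest group. Each group then costs at most $c(\mathcal R)/t+B$. Every element of $Y$ is completed by at most $r$ sets of $\mathcal R$, and hence by the union of some $r$ groups. So one of the $\binom tr$ such unions completes elements of weight at least $\pi(Y)/\binom tr\geq1$. We find it by enumeration, and it costs at most $r\,c(\mathcal R)/t+rB$.
\end{proof}

\subsection{The Algorithm}

If the sets of cost zero form a feasible solution, we output them. Otherwise we try every budget $B=2^ic_S$ with $c_S>0$ and $0\leq i\leq\lceil\log_2m\rceil$. One of these satisfies $opt\leq B\leq2\,opt$.

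For each $B$, we discard the sets costing more than $B$ and let $E_B=\{e\colon\kappa_e(\emptyset)\leq B\}$. One candidate solution is the greedy full cover of $E_B$. Further candidates are obtained by running Algorithm \ref{alg1} for every $e^*\in E_B$. The output is the cheapest feasible candidate over all $B$.

\begin{algorithm}[ht]
\caption{One run for a budget $B$ and an element $e^*\in E_B$}\label{alg1}
\begin{algorithmic}[1]
\STATE $p^*\leftarrow p_{e^*}$. Let $\mathcal F$ consist of all sets of cost zero and a greedy full cover of $\{e^*\}\cup\{e\in E_B\colon p_e>p^*\}$.
\WHILE{$p(\mathcal C(\mathcal F))<qP$}
\STATE $U\leftarrow E_B\setminus\mathcal C(\mathcal F)$, \ $K\leftarrow qP+p^*-p(\mathcal C(\mathcal F))$.
\STATE $\pi_e\leftarrow p_e/K$ for $e\in U$, \ $U^+\leftarrow\{e\in U\colon\pi_e\geq g^{-2}\}$.
\IF{some $e\in U$ has $\kappa_e(\mathcal F)\leq gB\pi_e$}
\STATE (Type 1) Add a cheapest completion of $e$ to $\mathcal F$.
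\ELSIF{some $S\notin\mathcal F$ has $\sum_{e\in U^+}a_{e,S}\geq nc_S/(gB)$}
\STATE (Type 2) Add $S$ to $\mathcal F$.
\ELSE
\STATE (Type 3) For each $S\notin\mathcal F$, let $z^S_e=B\pi_ea_{e,S}/c_S$ for $e\in U^+$ and $z^S_e=\pi_e$ for $e\in U\setminus U^+$.
\STATE Find $S$ such that \eqref{eq:lp} with weights $z^S$ has value at least $1$. If there is none, abandon the run.
\STATE Compute $Y$ and $\mathcal R$ by Lemma \ref{lem:lp}.
\STATE If $\pi(Y)\leq1$, add $\mathcal R$ to $\mathcal F$. Otherwise add the sub-collection $\mathcal R'$ of Lemma \ref{lem:trim}.
\ENDIF
\ENDWHILE
\STATE Output $\mathcal F$.
\end{algorithmic}
\end{algorithm}

Inside the loop, every $e\in U$ satisfies $p_e\leq p^*<K$ and $0<\kappa_e(\mathcal F)\leq B$. In particular $\pi_e<1$. Each iteration adds at least one set, so the whole procedure takes polynomial time.

\subsection{Approximation Analysis}

We first bound the weights used in an iteration of Type 3.

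\begin{lemma}\label{lem:weights}
In an iteration of Type 3, each weight vector $z=z^S$ lies in $[0,1]^U$. Moreover, for every $Y\subseteq U$,
$$z(Y)\leq g\,\pi(Y)\qquad\mbox{and}\qquad z(Y)\leq2g\,\pi(Y)^{1/r}.$$
\end{lemma}
\begin{proof}
Since Type 1 does not apply, $gB\pi_e<\kappa_e(\mathcal F)\leq B$ for all $e\in U$. Thus $\pi_e<1/g$. For $e\in U^+$, Lemma \ref{lem:kappa} gives
$$z_e\leq B\pi_e/\kappa_e(\mathcal F)<1/g\leq g\pi_e.$$
For the other elements $z_e=\pi_e$. This proves $z\in[0,1]^U$ and the first inequality.

Put $Z=n/g^2$. We claim that if $Y\subseteq U^+$ or $Y\subseteq U\setminus U^+$, then
\begin{equation}\label{eq:two}
z(Y)\leq Z\qquad\mbox{and}\qquad z(Y)^2\leq Z\,\pi(Y).
\end{equation}
For $Y\subseteq U\setminus U^+$, both follow from $z(Y)=\pi(Y)\leq n/g^2$. Now let $Y\subseteq U^+$. Since Type 2 does not apply, $\sum_{e\in Y}z_e/\pi_e\leq n/g$. With $\pi_e<1/g$, this gives $z(Y)\leq Z$. With $z_e<1/g$ and the Cauchy--Schwarz inequality, it gives
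$$z(Y)^2\leq\Big(\sum_{e\in Y}z_e/\pi_e\Big)\Big(\sum_{e\in Y}z_e\pi_e\Big)\leq\frac ng\cdot\frac{\pi(Y)}g.$$
So \eqref{eq:two} holds. By \eqref{eq:two} and \eqref{eq:g}, $z(Y)^r\leq Z^{r-1}\pi(Y)\leq g^r\pi(Y)$. An arbitrary $Y$ is the union of two sets of this kind, and the second inequality follows.
\end{proof}

Fix an optimal solution $\mathcal O$ and a tried budget with $opt\leq B\leq2\,opt$. No set of $\mathcal O$ is discarded, and $\mathcal C(\mathcal O)\subseteq E_B$. If $\mathcal C(\mathcal O)=E_B$, the greedy full cover of $E_B$ is feasible and costs at most $H_n\,opt$. Otherwise, let $e^*$ be a most profitable element of $E_B\setminus\mathcal C(\mathcal O)$. The next three lemmas concern the run for this pair $(B,e^*)$.

\begin{lemma}\label{lem:run}
Line 1 costs at most $2H_nB$. In every iteration $p^*<K\leq np^*$, and the run is never abandoned.
\end{lemma}
\begin{proof}
By the choice of $e^*$, the elements treated in Line 1 are fully covered by $\mathcal O$ together with a cheapest cover of $e^*$. This costs at most $2B$, so Theorem \ref{thm:greedy} gives the first claim.

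Consider an iteration and let $T=U\cap\mathcal C(\mathcal O)$. Since $e^*\in\mathcal C(\mathcal F)\setminus\mathcal C(\mathcal O)$,
$$p(T)\geq qP-\big(p(\mathcal C(\mathcal F))-p^*\big)=K.$$
Hence $K\leq np^*$ and $\pi(T)\geq1$.

Suppose the iteration has Type 3. The collection $\mathcal O'=\mathcal O\setminus\mathcal F$ completes $T$, and $0<c(\mathcal O')\leq B$. For $e\in T\cap U^+$, Lemma \ref{lem:kappa} yields
$$\sum_{S\in\mathcal O'}c_Sz^S_e=B\pi_e\sum_{S\in\mathcal O'}a_{e,S}\geq c(\mathcal O')\,\pi_e.$$
For $e\in T\setminus U^+$, the first sum equals $c(\mathcal O')\pi_e$. Summing over $T$ and averaging, some $S\in\mathcal O'$ has $z^S(T)\geq\pi(T)\geq1$. For this $S$, program \eqref{eq:lp} has value at least $1$.
\end{proof}

\begin{lemma}\label{lem:type2}
The iterations of Type 2 cost at most $gB(1+\ln g)$ in total.
\end{lemma}
\begin{proof}
Let $\phi(x)=gx/B$ for $0\leq x\leq B/g$, and $\phi(x)=1+\ln(gx/B)$ for $x\geq B/g$. This function is increasing and concave, and $\phi'(x)=1/x$ for $x\geq B/g$. The potential $\sum_{e\in E_B}\phi(\kappa_e(\mathcal F))$ is nonnegative, never increases, and starts at no more than $n(1+\ln g)$.

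In an iteration of Type 2, each $e\in U^+$ has $\kappa_e(\mathcal F)>gB\pi_e\geq B/g$. By concavity, adding $S$ lowers the term of $e$ by at least $a_{e,S}$. So the potential drops by at least $nc_S/(gB)$. Summing over these iterations proves the lemma.
\end{proof}

\begin{lemma}\label{lem:type13}
The iterations of Types 1 and 3 cost at most $13\beta gB(1+\ln n)$ in total.
\end{lemma}
\begin{proof}
Let $K'$ be the value of $qP+p^*-p(\mathcal C(\mathcal F))$ after an iteration. We claim that an iteration of Type 1 or 3 costs at most
\begin{equation}\label{eq:step}
13\beta gB\min\{1,(K-K')/K\}.
\end{equation}
In Type 1, the cost is at most $gB\pi_e$, where $\pi_e<1$ and $\pi_e\leq(K-K')/K$. In Type 3 with $\pi(Y)\leq1$, Lemmas \ref{lem:lp} and \ref{lem:weights} bound the cost by $\beta gB\pi(Y)$, and $\pi(Y)\leq(K-K')/K$. In Type 3 with $\pi(Y)>1$, the same lemmas give $c(\mathcal R)\leq2\beta gB\pi(Y)^{1/r}$. Lemma \ref{lem:trim} then gives $c(\mathcal R')\leq12\beta gB+B\ln n$ and $K-K'\geq K$. This proves \eqref{eq:step}.

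For every iteration except the last, $K'>p^*$ and $(K-K')/K\leq\ln(K/K')$. As $K\leq np^*$ initially, these terms add up to at most $\ln n$. The last iteration contributes at most $1$.
\end{proof}

\begin{Theorem}\label{thm:alg}
Let $r=\max\{2,r_{\max}\}$. PMC has a deterministic polynomial-time algorithm with ratio $O(n^{\alpha_r}\log^3n)$, where the implied constant is absolute. In particular, the ratio is always $O(n^{1/3}\log^3n)$.
\end{Theorem}
\begin{proof}
If $\mathcal C(\mathcal O)=E_B$, the greedy candidate suffices. Otherwise, by Lemmas \ref{lem:run}, \ref{lem:type2} and \ref{lem:type13}, one candidate is feasible and costs at most
$$2H_nB+gB(1+\ln g)+13\beta gB(1+\ln n)=O(g\log^3n)\cdot opt.\qedhere$$
\end{proof}

\section{Lower Bound for PMC}\label{sec4}

Fix an integer $r\geq2$ and a rational $0<\eta<1/2$. Implied constants in this section may depend on $r$, $\eta$ and the covering ratio.

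Let $\varphi$ be a formula with $N$ clauses, where $N$ is sufficiently large. We may assume that each clause has at most three literals, on distinct variables, and that each variable occurs at most three times. The usual replacement of a variable by a cycle of implications achieves this with a constant-factor increase of $N$. Let $Q\geq N^{3/\eta}$ be a prime, and let $\F$ be the field with $Q$ elements.

\subsection{Row Tests and Column Tests}

\begin{lemma}\label{lem:tests}
There are an integer $d=O(\sqrt N)$, a {\em row test} for each $b\in\F$, and a {\em column test} for each $a\in\F$, with the following properties. The tests apply to triples $F=(F_1,F_2,F_3)$ of polynomials in $\F[x,y]$ and run in time polynomial in $N$ and $\log Q$.
\begin{itemize}
\item[(i)] The row test at $b$ depends only on the values of $F$ on the line $y=b$. The column test at $a$ depends only on the values on the line $x=a$.
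\item[(ii)] If $\varphi$ is satisfiable, then some triple of total degree at most $d$ passes all tests.
\item[(iii)] If a triple of degree at most $d$ in each variable passes more than $4d$ row tests and more than $4d$ column tests, then $\varphi$ is satisfiable.
\end{itemize}
\end{lemma}
\begin{proof}
We first lay out the formula on a grid. Each variable shares a clause with at most six others. So the variables can be colored with seven colors such that the variables of any clause get distinct colors. Split the color classes into $O(\sqrt N)$ groups of size at most $\lceil\sqrt N\rceil$, and call the groups {\em columns}. Each column meets at most $3\lceil\sqrt N\rceil$ clauses, so each clause shares a column with at most $9\lceil\sqrt N\rceil$ other clauses. Greedily color the clauses with $O(\sqrt N)$ colors, called {\em rows}, so that clauses sharing a column get distinct rows.

Number the rows and the columns by $I=\{1,\dots,h\}\subseteq\F$, where $h=O(\sqrt N)$. Place each occurrence of a variable in the cell $(a,b)$ given by the column $a$ of the variable and the row $b$ of the clause. Distinct occurrences get distinct cells.

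Now consider a matrix $M\colon I^2\to\F$. For each clause, impose the equation $\prod(M(a,b)-t)=0$. The product is over the cells of the clause, and $t\in\{0,1\}$ is the value satisfying the literal in that cell. For each variable, impose equality between consecutive cells of its occurrences. This system is solvable if and only if $\varphi$ is satisfiable: from a solution, set a variable true exactly when its entries equal $1$. Each row has at most $h$ clause equations and each column has at most $h$ equalities. After padding with zero polynomials, the system reads
$$A_{b,l}(M(1,b),\dots,M(h,b))=0,\qquad C_{a,l}(M(a,1),\dots,M(a,h))=0$$
for $a,b,l\in I$, where all polynomials have degree at most three.

By Lagrange interpolation, choose $A_l(y;Z)$ and $C_l(x;Z)$, of degree less than $h$ in the first argument and at most three in $Z=(Z_1,\dots,Z_h)$, with $A_l(b;\cdot)=A_{b,l}$ and $C_l(a;\cdot)=C_{a,l}$ for $a,b\in I$. Let $V(t)=\prod_{b\in I}(t-b)$ and $d=4h$. The row test at $b$ and the column test at $a$ check, respectively, that for all $l\in I$,
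\begin{align}
A_l(b;F_1(1,b),\dots,F_1(h,b))&=V(b)\,F_2(l,b),\label{eq:row}\\
C_l(a;F_1(a,1),\dots,F_1(a,h))&=V(a)\,F_3(a,l).\label{eq:col}
\end{align}
Property (i) is clear.

For (ii), let $F_1$ interpolate a solution $M$, with degree less than $h$ in each variable. As a polynomial in $b$, the left side of \eqref{eq:row} has degree less than $4h$ and vanishes on $I$. Divide it by $V$, and interpolate the $h$ quotients in $l$. This gives $F_2$ of total degree at most $4h$. The polynomial $F_3$ is obtained in the same way.

For (iii), both sides of \eqref{eq:row} have degree at most $4d$ in $b$. If they agree at more than $4d$ points, then they agree on $I$, where $V$ vanishes. The same holds for \eqref{eq:col}. Thus the restriction of $F_1$ to $I^2$ solves the system.
\end{proof}

\subsection{Jets and Curves}

Let $v_i=(1,i)\in\F^2$ for $1\leq i\leq r$. These vectors are pairwise linearly independent. Let $\partial_i$ be the derivative in direction $v_i$, and put $w=\lceil4/\eta\rceil$.

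A {\em table} $F$ consists of polynomials $F^{ij}_s$ on $\F^2$ of total degree at most $d$, one for each $1\leq i<j\leq r$ and $s\in\{1,2,3\}$. Its {\em jet} at a position $\mathbf p\in\F^2$ is
$$J_F(\mathbf p)=\Big(\mathbf p,\ \big(\partial_1^{k_1}\cdots\partial_r^{k_r}F^{ij}_s(\mathbf p)\big)_{i<j,\ s,\ 0\leq k_1,\dots,k_r\leq w}\Big)\in\Omega=\F^{2+D},$$
where $D=3\binom r2(w+1)^r$ is a constant. All points of $\Omega$ will be called jets.

For a line $\ell$ of direction $v_i$, the set $\gamma=\{J_F(\mathbf p)\colon\mathbf p\in\ell\}$ is a {\em curve of direction $i$}. It consists of $Q$ jets. We parametrize it by $\gamma(t)=J_F(\mathbf p_0+tv_i)$ with $\mathbf p_0\in\ell$, so that each coordinate is a polynomial in $t$ of degree at most $d$. For a polynomial $R$ on $\Omega$, we write $R\circ\gamma\in\F[t]$ for the substitution. Two distinct curves share at most $d$ jets. Indeed, either their lines meet in at most one position, or the lines coincide and some coordinate polynomials differ.

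For $i<j$, write positions as $\mathbf p=xv_i+yv_j$ and regard $F^{ij}=(F^{ij}_1,F^{ij}_2,F^{ij}_3)$ as a triple in $x,y$. Lines of direction $v_i$ are then rows $y=b$, and lines of direction $v_j$ are columns $x=a$. A curve of direction $i$ is {\em admissible} if $F^{ij}$ passes the row test of its line for every $j>i$, and $F^{ji}$ passes the column test of its line for every $j<i$. By Lemma \ref{lem:tests}(i), this depends only on the curve.

\begin{lemma}\label{lem:curves}
There are at most $Q^{O(d)}$ admissible curves, and they can be listed in time $Q^{O(d)}$. If $\varphi$ is satisfiable, then there are $rQ$ admissible curves and $Q^2$ jets such that each of these jets lies on $r$ of these curves.
\end{lemma}
\begin{proof}
There are $rQ$ lines. Choose affine coordinates in which a given line is $\lambda=0$. Jets involve derivatives of order at most $rw$, so monomials divisible by $\lambda^{rw+1}$ do not affect the curve. Only $O(d)$ coefficients of the table remain to be enumerated.

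If $\varphi$ is satisfiable, let each $F^{ij}$ be the triple of Lemma \ref{lem:tests}(ii), read in the coordinates of the pair $(i,j)$. Take all curves and all jets of this table.
\end{proof}

An {\em $i$-chain} is a sequence $(u_0,\dots,u_w)$ of coordinates of $\Omega$ obtained by fixing one polynomial of the table and all exponents other than $k_i$, and letting $k_i$ run from $0$ to $w$. The $i$-chains partition the last $D$ coordinates. On a curve $\gamma$ of direction $i$, the polynomial $u_k\circ\gamma$ is the $k$-th derivative of $u_0\circ\gamma$.

\subsection{Rigidity Analysis}

The aim of this subsection is to show that, when $\varphi$ is unsatisfiable, a small family of admissible curves has few multiply covered jets. Put
$$\rho=\lceil wQ^{2/w}\rceil,\qquad\theta_0=55w\rho d^2,\qquad\theta=\theta_0+D\rho d,\qquad L=\lfloor Q^{2-\eta}\rfloor.$$
Since $\rho=O(Q^{\eta/2})$ and $d^2=O(Q^{\eta/3})$, we have
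\begin{equation}\label{eq:small}
L\theta=o(Q^2)\qquad\mbox{and}\qquad Ld=o(Q^2).
\end{equation}

\begin{definition}[web]
{\rm Let $1\leq i\leq j\leq r$. An {\em $(i,j)$-web of thickness $\tau$} consists of a nonempty set $\mathcal X$ of at most $Q^2$ jets and a family $\Gamma$ of admissible curves of directions $i$ or $j$, such that
\begin{itemize}
\item every jet of $\mathcal X$ lies on two distinct curves of $\Gamma$, one of direction $i$ and one of direction $j$;
\item every curve of $\Gamma$ contains at least $\tau$ jets of $\mathcal X$.
\end{itemize}}
\end{definition}

Necessarily $\tau\leq Q$. Counting roots gives a fact which we use repeatedly.
\begin{itemize}
\item[$(*)$] If a polynomial $R$ vanishes on $\mathcal X$ and $d\cdot\deg R<\tau$, then $R\circ\gamma=0$ for every $\gamma\in\Gamma$.
\end{itemize}

\begin{lemma}\label{lem:ode}
Every $(i,j)$-web of thickness $\theta$ contains an $(i,j)$-web $(\mathcal X,\Gamma)$ of thickness $\theta_0$ with the following property. For each $\nu\in\{i,j\}$ and each $\nu$-chain $\mathbf u=(u_0,\dots,u_w)$, there are polynomials $G_{\mathbf u}$ and $T_{\mathbf u}$ in $u_0,\dots,u_{w-1}$ such that
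\begin{itemize}
\item[(i)] $\deg G_{\mathbf u}<\rho$, $\deg T_{\mathbf u}\leq\rho$, and $G_{\mathbf u}$ has no zero on $\mathcal X$;
\item[(ii)] $(G_{\mathbf u}u_w-T_{\mathbf u})\circ\gamma=0$ for every $\gamma\in\Gamma$ of direction $\nu$.
\end{itemize}
\end{lemma}
\begin{proof}
There are at most $D$ chains to consider. We treat them one at a time, and each step lowers the thickness by at most $\rho d$. The thickness thus stays at least $\theta_0>\rho d$, and in particular $\rho<Q$. Properties (i) and (ii) persist when jets and curves are deleted later.

Let $(\mathcal X,\Gamma)$ be the current web. There are more than $Q^2\geq|\mathcal X|$ monomials in $u_0,\dots,u_{w-1}$ with all exponents at most $Q^{2/w}$. So some nonzero polynomial in these variables, of degree at most $\rho$, vanishes on $\mathcal X$. Choose such a polynomial $R$ of least degree. It is not constant, because $\mathcal X\neq\emptyset$. Let $u_a$ be the last variable occurring in $R$, and put $G_{\mathbf u}=\partial R/\partial u_a$. This polynomial is nonzero because $\deg R<Q$. By minimality, it does not vanish on all of $\mathcal X$.

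By $(*)$, $R\circ\gamma=0$ for all $\gamma\in\Gamma$. Along a curve of direction $\nu$, differentiation in $t$ acts on polynomials in $u_0,\dots,u_{w-1}$ as the operator $\sum_{k<w}u_{k+1}\,\partial/\partial u_k$. This operator does not increase degrees. Applying it $w-a\geq1$ times to $R$ gives a polynomial of the form $G_{\mathbf u}u_w-T_{\mathbf u}$, where $T_{\mathbf u}$ involves only $u_0,\dots,u_{w-1}$. This proves (ii).

Now delete the jets at which $G_{\mathbf u}$ vanishes, and the curves with $G_{\mathbf u}\circ\gamma=0$. At least one jet remains. No curve through a remaining jet is deleted, and each remaining curve loses at most $\rho d$ jets. So we still have a web, and (i) holds.
\end{proof}

\begin{lemma}\label{lem:parallel}
There is no $(i,i)$-web of thickness $\theta$.
\end{lemma}
\begin{proof}
Suppose there is one, and pass to the web of Lemma \ref{lem:ode}. Take a jet $\xi$ of it and two distinct curves $\gamma_1,\gamma_2$ of the web through $\xi$. They lie over the same line, and we parametrize both so that $t=0$ gives $\xi$.

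Fix an $i$-chain $\mathbf u$. Both $u_0\circ\gamma_1$ and $u_0\circ\gamma_2$ satisfy
$$G_{\mathbf u}(f,\dots,f^{(w-1)})\,f^{(w)}=T_{\mathbf u}(f,\dots,f^{(w-1)}).$$
Differentiating $k$ times expresses $G_{\mathbf u}(f,\dots,f^{(w-1)})f^{(w+k)}$ as a fixed polynomial in $f,\dots,f^{(w+k-1)}$. Since $G_{\mathbf u}(\xi)\neq0$, all derivatives of $f$ at $0$ are determined by $\xi$. These determine $f$, because $\deg f\leq d<Q$. Hence the two curves agree on every $i$-chain, so $\gamma_1=\gamma_2$, a contradiction.
\end{proof}

In a web with two directions, the differential equations of Lemma \ref{lem:ode} are forced to be compatible. This allows us to integrate them to global polynomials.

\begin{lemma}\label{lem:rigid}
If there is an $(i,j)$-web of thickness $\theta$ with $i<j$, then $\varphi$ is satisfiable.
\end{lemma}
\begin{proof}
Pass to the web $(\mathcal X,\Gamma)$ of Lemma \ref{lem:ode}. Use the position coordinates $x,y$ of the pair $(i,j)$, so that $\partial_i=\partial/\partial x$ and $\partial_j=\partial/\partial y$. Call curves of direction $i$ {\em horizontal} and curves of direction $j$ {\em vertical}. For $0\leq k,l\leq w$, let $u^s_{kl}$ be the coordinate of $\Omega$ which records $\partial_i^k\partial_j^lF^{ij}_s$.

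\medskip
{\em Step 1: two derivations.} Consider the $6w$ chains $(u^s_{0l},\dots,u^s_{wl})$ with $l<w$, and $(u^s_{k0},\dots,u^s_{kw})$ with $k<w$. Let $G$ be the product of their polynomials $G_{\mathbf u}$, and let
$$\mathcal A=\F\big[\,x,\ y,\ (u^s_{kl})_{s,\ k<w,\ l<w}\,\big]\big[G^{-1}\big].$$
Since $G$ has no zero on $\mathcal X$, each $\Psi\in\mathcal A$ defines a function on $\mathcal X$, and a rational function $\Psi\circ\gamma$ for each $\gamma\in\Gamma$. We write $\Psi\equiv\Psi'$ if the two functions agree on $\mathcal X$.

Define a derivation $\delta_x$ of $\mathcal A$ by
$$\delta_xx=1,\quad\delta_xy=0,\quad\delta_xu^s_{kl}=u^s_{k+1,l}\ \ (k<w-1),\quad\delta_xu^s_{w-1,l}=T_{\mathbf u}/G_{\mathbf u},$$
where $\mathbf u=(u^s_{0l},\dots,u^s_{wl})$. Define $\delta_y$ symmetrically. By Lemma \ref{lem:ode}(ii) and the chain rule,
\begin{equation}\label{eq:chain}
(\Psi\circ\gamma)'=
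\begin{cases}(\delta_x\Psi)\circ\gamma&\mbox{if $\gamma\in\Gamma$ is horizontal,}\\
(\delta_y\Psi)\circ\gamma&\mbox{if $\gamma\in\Gamma$ is vertical.}\end{cases}
\end{equation}

\medskip
{\em Step 2: degree bounds.} Let $\sigma=6w\rho$, so that $\deg G<\sigma$. Say that $\Psi$ has {\em level $\lambda$} if $\Psi=R/G^\lambda$ for a polynomial $R$ with $\deg R\leq\lambda\sigma$. An element of level $\lambda$ also has every higher level. Variables have level $1$, sums preserve levels, and products add them.

For $\delta\in\{\delta_x,\delta_y\}$ and any variable $v$, $G\,\delta v$ is a polynomial of degree at most $\sigma$. So the operator $G\delta$ maps polynomials to polynomials and raises degrees by less than $\sigma$. The identity
$$\delta\big(R/G^\lambda\big)=\frac{G\cdot(G\delta R)-\lambda R\cdot(G\delta G)}{G^{\lambda+2}}$$
shows that $\delta$ raises levels by at most two. As $9d^2\sigma<\theta_0$, fact $(*)$ and \eqref{eq:chain} give the following.
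\begin{itemize}
\item[$(**)$] If $\Psi$ has level $9d$ and $\Psi\equiv0$, then $\Psi\circ\gamma=0$ for every $\gamma\in\Gamma$. Consequently $\delta_x\Psi\equiv0$ and $\delta_y\Psi\equiv0$.
\end{itemize}
The last sentence uses that each jet of $\mathcal X$ lies on both a horizontal and a vertical curve.

\medskip
{\em Step 3: the derivations commute on $\mathcal X$.} Let $k,l<w$. The polynomial $G\cdot(\delta_yu^s_{kl}-u^s_{k,l+1})$ on $\Omega$ has degree at most $\sigma$. By \eqref{eq:chain} it vanishes along the vertical curves, and hence on $\mathcal X$. By $(*)$, it vanishes along the horizontal curves too. So for horizontal $\gamma\in\Gamma$ we have $(\delta_yu^s_{kl})\circ\gamma=u^s_{k,l+1}\circ\gamma$. Differentiating gives
$$(\delta_x\delta_yu^s_{kl})\circ\gamma=u^s_{k+1,l+1}\circ\gamma.$$
Thus $\delta_x\delta_yu^s_{kl}$ agrees with $u^s_{k+1,l+1}$ on $\mathcal X$. By symmetry, so does $\delta_y\delta_xu^s_{kl}$. The commutator $\delta_x\delta_y-\delta_y\delta_x$ is therefore a derivation whose value on each variable vanishes on $\mathcal X$. By the chain rule,
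\begin{equation}\label{eq:comm}
\delta_x\delta_y\Psi\equiv\delta_y\delta_x\Psi\qquad\mbox{for all}\ \Psi\in\mathcal A.
\end{equation}

\medskip
{\em Step 4: a Taylor polynomial.} Fix $s$ and put $U_{kl}=\delta_x^k\delta_y^lu^s_{00}$. This element has level $1+2(k+l)$, and $\delta_xU_{kl}=U_{k+1,l}$. We claim that
\begin{equation}\label{eq:shift}
\delta_yU_{kl}\equiv U_{k,l+1}\qquad(0\leq k\leq d+1,\ 0\leq l\leq d).
\end{equation}
For $k=0$ this is the definition. Suppose it holds for some $k\leq d$. The difference of its two sides has level $4d+3\leq9d$. So \eqref{eq:comm} and $(**)$ give
$$\delta_yU_{k+1,l}\equiv\delta_x\delta_yU_{kl}\equiv\delta_xU_{k,l+1}=U_{k+1,l+1},$$
which proves the claim.

Along every curve, $u^s_{00}$ is a polynomial of degree at most $d$. Hence \eqref{eq:chain} gives $U_{d+1,0}\equiv0$ and $U_{0,d+1}\equiv0$. Repeated use of $(**)$ and \eqref{eq:shift} yields
\begin{equation}\label{eq:top}
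U_{d+1,l}\equiv0\quad\mbox{and}\quad U_{k,d+1}\equiv0\qquad(0\leq k,l\leq d).
\end{equation}
With new indeterminates $X,Y$, define
$$W^s=\sum_{k=0}^d\sum_{l=0}^dU_{kl}\,\frac{(X-x)^k(Y-y)^l}{k!\,l!}\in\mathcal A[X,Y].$$
Apply $\delta_x$ and $\delta_y$ to the coefficients of $W^s$. By \eqref{eq:shift} the sums telescope on $\mathcal X$, and by \eqref{eq:top} the surviving terms vanish there. So every coefficient $\Psi$ of $W^s$ satisfies $\delta_x\Psi\equiv\delta_y\Psi\equiv0$.

Such a $\Psi$ has level $6d+1$, so $\delta_x\Psi$ and $\delta_y\Psi$ have level $6d+3\leq9d$. By $(**)$ and \eqref{eq:chain}, $(\Psi\circ\gamma)'=0$ for all $\gamma\in\Gamma$. The numerator and the denominator of $\Psi\circ\gamma$ have degree at most $9d^2\sigma<\theta_0\leq Q$. A rational function with these degrees and zero derivative is constant. Indeed, if $f_1/f_2$ is in lowest terms and $f_1'f_2=f_1f_2'$, then $f_1\mid f_1'$ and $f_2\mid f_2'$. This forces $f_1'=f_2'=0$, and so both are constants, their degrees being less than the characteristic.

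\medskip
{\em Step 5: decoding.} For $\xi\in\mathcal X$, evaluate the coefficients of $(W^1,W^2,W^3)$ at $\xi$. This gives a triple $W_\xi$ of polynomials of degree at most $d$ in each variable. By Step 4, $W_\xi=W_{\xi'}$ whenever $\xi,\xi'\in\mathcal X$ lie on a common curve of $\Gamma$. By the definition of $W^s$, if $\xi$ has position $(x,y)=(a,b)$, then $W^s_\xi(a,b)=u^s_{00}(\xi)$.

Fix $\xi_0\in\mathcal X$ and put $W=W_{\xi_0}$. A vertical curve of $\Gamma$ through $\xi_0$ contains at least $\theta_0$ jets of $\mathcal X$, and they lie in distinct rows. Let $\xi$ be one of them, in row $b$, and let $\gamma\in\Gamma$ be a horizontal curve through $\xi$. All jets $\xi'\in\gamma\cap\mathcal X$ have $W_{\xi'}=W$. So $W$ agrees with the triple $(u^s_{00}\circ\gamma)_s$ at more than $d$ points of row $b$, and hence on the whole row. Since $\gamma$ is admissible, $W$ passes the row test at $b$.

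Thus $W$ passes at least $\theta_0>4d$ row tests. Symmetrically, it passes more than $4d$ column tests. By Lemma \ref{lem:tests}(iii), $\varphi$ is satisfiable.
\end{proof}

\begin{lemma}\label{lem:few}
Suppose $\varphi$ is unsatisfiable, and let $\Gamma$ be a family of at most $L$ admissible curves. Then fewer than $Q^2/4$ jets lie on two or more curves of $\Gamma$.
\end{lemma}
\begin{proof}
Suppose not. By \eqref{eq:small} and the pigeonhole principle, there are $i\leq j$ and a set $\mathcal X$ of exactly $L\theta\leq Q^2$ jets, each lying on two distinct curves of $\Gamma$ of directions $i$ and $j$. Keep only the curves of these directions.

As long as some curve contains fewer than $\theta$ jets of $\mathcal X$, delete the curve and remove those jets from $\mathcal X$. Fewer than $L\theta$ jets are removed in total, and a surviving jet keeps all its curves. What remains is an $(i,j)$-web of thickness $\theta$. This contradicts Lemma \ref{lem:parallel} or Lemma \ref{lem:rigid}.
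\end{proof}

\subsection{The Reduction}

The universe $\Omega$ is much too large to give the desired exponent, so we merge its points at random. Let
$$n_0=\big\lceil Q^{1/\alpha_r}\big\rceil=\big\lceil Q^{3+1/(r-1)}\big\rceil,\qquad k_0=\lceil Q^2/2\rceil,\qquad E_0=\{1,\dots,n_0\}.$$
Choose a uniformly random map $\psi\colon\Omega\to E_0$. Let $\mathcal S_0$ consist of the images $\psi(\gamma)$ of all admissible curves, and give every element requirement $r$.

\begin{lemma}\label{lem:hash}
With probability $1-o(1)$, the following hold.
\begin{itemize}
\item[(i)] If $\varphi$ is satisfiable, then some $rQ$ sets of $\mathcal S_0$ fully cover at least $k_0$ elements.
\item[(ii)] If $\varphi$ is unsatisfiable, then every sub-collection of at most $L$ sets of $\mathcal S_0$ fully covers fewer than $k_0$ elements.
\end{itemize}
\end{lemma}
\begin{proof}
Distinct curves share at most $d$ jets. So they have equal images with probability at most $(Q/n_0)^{Q-d}\leq Q^{-Q}$. There are $Q^{O(d)}$ pairs of curves, and hence with probability $1-o(1)$ all images are distinct.

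For (i), take the curves and the $Q^2$ jets of Lemma \ref{lem:curves}. The expected number of pairs of these jets with the same image is at most $Q^4/n_0\leq Q$. By Markov's inequality, with probability $1-o(1)$ they have at least $Q^2/2$ distinct images. Each of these images is fully covered.

For (ii), fix a family $\Gamma$ of at most $L$ admissible curves. Their union has at most $LQ\leq Q^{3-\eta}$ jets. Call an element {\em crowded} if it is the image of at least $r$ distinct jets of this union, and let $t=\lceil Q^2/4\rceil$. If $t$ elements are crowded, then there are $t$ disjoint $r$-tuples of jets mapped to these elements. Since $n_0^{r-1}\geq Q^{3r-2}$, the probability of this event is at most
$$\binom{n_0}t\Big(\frac{LQ}{n_0}\Big)^{rt}\leq\Big(\frac{3(LQ)^r}{t\,n_0^{r-1}}\Big)^t\leq\big(12\,Q^{-r\eta}\big)^t\leq Q^{-\eta t}.$$
There are $Q^{O(dL)}$ families $\Gamma$, and $dL=o(t)$ by \eqref{eq:small}. So with probability $1-o(1)$, every family has fewer than $Q^2/4$ crowded elements.

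Now let an element lie in $\psi(\gamma)$ for $r$ curves $\gamma\in\Gamma$, and choose a preimage on each of them. If these preimages are distinct, the element is crowded. Otherwise it is the image of a jet on two curves of $\Gamma$. By Lemma \ref{lem:few}, fewer than $Q^2/4$ elements are of the second kind. Altogether fewer than $Q^2/2$ elements are fully covered.
\end{proof}

\begin{Theorem}\label{thm:hard}
Fix an integer $r\geq2$, a rational covering ratio $q\in(0,1)$, and $\varepsilon>0$. Under Assumption 1, no randomized polynomial-time algorithm approximates PMC within $n^{\alpha_r-\varepsilon}$, even when all costs and profits equal $1$ and all requirements equal $r$. Consequently, PMC with unrestricted requirements cannot be approximated within $n^{1/3-\varepsilon}$.
\end{Theorem}
\begin{proof}
Choose $\eta<\min\{\varepsilon,1/2\}$ and a prime $Q$ with $N^{3/\eta}\leq Q=N^{O(1)}$. Construct $(E_0,\mathcal S_0)$.

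To obtain the covering ratio $q$, add $n_1$ new elements and $r$ new sets, each containing all of these elements. To make the new sets distinct, give each of them one further private element. Private elements can never be fully covered. The total number of elements is $n=n_0+n_1+r$. We choose $n_1$ so that
$$\lceil qn\rceil-n_1=k_0.$$
This is possible with $n_1=O(n_0)$. Indeed, the left side is at least $k_0$ for $n_1=0$, it drops by $0$ or $1$ when $n_1$ grows by one, and it is negative for some $n_1=O(n_0)$.

Assume that the conclusions of Lemma \ref{lem:hash} hold. If $\varphi$ is satisfiable, then $opt\leq rQ+r$. If $\varphi$ is unsatisfiable, then a feasible solution must fully cover $k_0$ elements of $E_0$. So either $opt>L$, or the instance is infeasible, which is easily detected. Since $n=\Theta(Q^{1/\alpha_r})$,
$$\frac L{rQ+r}=\Omega\big(Q^{1-\eta}\big)=\Omega\big(n^{\alpha_r(1-\eta)}\big)>n^{\alpha_r-\varepsilon}$$
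for large $N$. An $n^{\alpha_r-\varepsilon}$-approximation therefore distinguishes the two cases. By Lemma \ref{lem:curves}, constructing the instance and running a polynomial-time algorithm on it take time $Q^{O(d)}=2^{O(\sqrt N\log N)}$. This contradicts Assumption 1.

The last statement follows because $\alpha_r\to1/3$ as $r\to\infty$.
\end{proof}

\begin{remark}\label{rem:size}
{\rm In the proof above, $n$ is polynomial in $N$, while $m$ may be as large as $2^{O(\sqrt N\log N)}$. The lemmas hold for every prime $Q\geq N^{3/\eta}$. Taking $Q=\Theta(2^{N^{1/3}})$ gives a reduction running in time $2^{O(N^{5/6})}$, with $m\leq2^{O(\log^{5/2}n)}$. So under the randomized Satisfiability Hypothesis, Theorem \ref{thm:hard} holds even for instances of size quasi-polynomial in $n$.}
\end{remark}

\begin{remark}
{\rm Every set of $\mathcal S_0$ has at most $Q$ elements. If the covering ratio is part of the input, we can use $(E_0,\mathcal S_0)$ directly with $q=k_0/n_0$. Under Assumption 1, this excludes ratio $\Delta^{1-\varepsilon}$, already for $r=2$. Hence the ratio $\Delta$ of \cite{RSZ} cannot be improved to any smaller power of $\Delta$.}
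\end{remark}

\section{Conclusion}\label{sec5}

For every $r\geq2$, we have given an $O(n^{(r-1)/(3r-2)}\log^3n)$-approximation for PMC with requirements at most $r$, and we have shown that its exponent is optimal under Assumption 1. With unrestricted requirements the optimal exponent is $1/3$. The lower bound holds for every fixed covering ratio below one, which is the regime in which the bicriteria algorithms of \cite{SZD,SRZ} apply. The shortfall in profit allowed there thus cannot be removed without a polynomial loss in the ratio.

Three questions remain. Does the same lower bound hold when the number of sets is polynomial in $n$? Can Assumption 1 be replaced by $P\neq NP$, or at least by its deterministic version? Finally, can the factor $n^\varepsilon$ between the two bounds be reduced to a polylogarithmic one?

\end{document}
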